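# Acceleration by Relaxation Alone in Randomized Alternating Projections and Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a randomized projection method can gain from relaxation parameters that are fixed in advance but vary from step to step. Suppose that one of $m$ subspaces is drawn uniformly at each step, and that the expected projector has smallest eigenvalue at least $\mu$. We construct a schedule, depending only on $m$ and $\mu$, that halves the mean-square error in $O(\mu^{-1/(1+\delta)})$ steps, where $\delta=1/(50\sqrt m)$. The standard bound is $O(1/\mu)$. No momentum or averaging is used, but the parameters are allowed to exceed 2. For a known horizon $T$, the same construction gives randomized coordinate descent with $m$ blocks an expected final error $O(T^{-1-\delta})$ on every smooth convex function that has a minimizer. For $m\ge3$, no predetermined schedule achieves $\delta>\frac2\pi\arcsin(1/\sqrt{m-1})$ in the worst case, so the best gain in the exponent has order $m^{-1/2}$. We also accelerate a damped form of volume sampling, and we obtain a gain of order $1/m$ with a deterministic ordering of the subspaces.

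## 1 Introduction

Relaxation is one of the oldest ways to speed up an iterative method. For consistently ordered matrices, Young showed that over-relaxation reduces the iteration count of Gauss–Seidel to roughly its square root [1]. Analogous results hold for two subspaces and for two blocks of variables [2, 3]. The structure behind these results is absent for three or more subspaces in general position.

Randomization yields rates that need no such structure. Randomized Kaczmarz [4] and Gauss–Seidel [5] halve the mean-square error in $O(1/\mu)$ steps, where $\mu$ is the smallest eigenvalue of the expected projector. When blocks of $n$ rows are drawn by volume sampling, this eigenvalue $\mu_n$ is an explicit function of the spectrum [6, 7].

Relaxation is less well understood in the randomized setting. The one-step bound is best without it, yet over-relaxation helps in experiments [4]. Entezari, Banerjee and Kalantari [7] give a recent example: their relaxed method has a weaker bound than volume sampling but converges faster in their tests. This raises the question of how far relaxation can go. Is its benefit limited to a constant factor, or can it lower the power of $1/\mu$?

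We show that it lowers the power, and we determine the gain up to an absolute constant. The relevant quantity is a second-moment parameter $\nu$, which is at most $m$ for uniform sampling among $m$ subspaces. A recursive schedule with rare long steps replaces $1/\mu$ by $\mu^{-1/(1+\delta)}$, with $\delta$ of order $\nu^{-1/2}$. In the worst case, no schedule improves on this order.

The upper bound does not use linearity. It holds for randomized coordinate descent on smooth convex functions, and for stochastic gradient descent on such functions under the strong growth condition. Acceleration by step sizes alone, known for exact gradients [8, 9, 10, 11], therefore survives unbiased relative noise of any fixed size.

Section 2 sets up the two models. Section 3 states the results, and Section 4 proves them. Section 5 discusses earlier work and the limits of our results.

## 2 Preliminaries

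Norms are Euclidean, and $\preceq$ is the Loewner order. Let $Ax=b$ be consistent, where $A\in\mathbb R^{M\times N}$ has rank $N$, and let $x_\star$ be the solution. The relaxed step on a set $S$ of rows is
$$x_k=x_{k-1}+\omega_kA_S^T(A_SA_S^T)^\dagger(b_S-A_Sx_{k-1}).$$
For independent, identically distributed blocks, the error $e_k=x_k-x_\star$ satisfies
$$e_k=(I-\omega_kW_k)e_{k-1},\tag{1}$$
where the $W_k$ are independent copies of a random orthogonal projector $W$. Block Gauss–Seidel has the same form in the energy inner product.

We allow any random symmetric matrix $0\preceq W\preceq I$ in (1). Writing $\bar P=\mathbb EW$, we assume
$$\bar P\succeq\mu I,\qquad \mathbb E[W\bar P^{-1}W]\preceq\nu\bar P.\tag{2}$$
Throughout, $\mu>0$ and $\nu$ is a positive integer. If $W$ is uniform on $m$ projectors, then $W\preceq m\bar P$. Hence $W\bar P^{-1}W\preceq mW$, and one may take $\nu=m$.

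Since $\mathbb Ee_T=\prod_k(I-\omega_k\bar P)e_0$, bounded predetermined parameters need on the order of $1/\lambda_{\min}(\bar P)$ steps. Long steps are therefore necessary for acceleration.

**Volume sampling.** Let $\sigma_r$ be the $r$th elementary symmetric polynomial, and let $\lambda_{-i}$ be the list $\lambda$ with entry $i$ removed. We use two forms of a known identity [6, 7].

- Let $K\succ0$ have eigenvalues $\lambda$, and draw a set $S$ of size $r$ with probability proportional to $\det K_{SS}$. The expectation of $(K_{SS})^{-1}$, padded with zeros, has the eigenvectors of $K$ and eigenvalues $\sigma_{r-1}(\lambda_{-i})/\sigma_r(\lambda)$.
- Let $A^TA$ have eigenvalues $\lambda$, and draw $n\le N$ rows with probability proportional to $\det(A_SA_S^T)$. The expected projector has the eigenvectors of $A^TA$ and eigenvalues
$$\lambda_i\,\sigma_{n-1}(\lambda_{-i})/\sigma_n(\lambda).\tag{3}$$
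These are ordered like the $\lambda_i$, and the smallest is denoted by $\mu_n$.

**Convex problems.** A *$(\nu,\ell)$-problem* consists of a convex function $f$ and a random direction $g(x)$. The function has an $\ell$-Lipschitz gradient and attains its minimum $f_\star$ at a point $x_\star$. For all $x$ and all $\omega\ge0$, the direction satisfies
$$\mathbb Eg(x)=\nabla f(x),\qquad\mathbb E\|g(x)\|^2\le\nu\|\nabla f(x)\|^2,\tag{4}$$
$$\mathbb Ef\Big(x-\frac\omega\ell g(x)\Big)\le f(x)-\frac{\omega(2-\omega)}{2\ell}\|\nabla f(x)\|^2.\tag{5}$$
The iteration is $x_k=x_{k-1}-(\omega_k/\ell)g(x_{k-1})$, with a fresh draw at each step. The iterates have finite second moments, so all expectations below exist. There are three main examples.

1. *Coordinate descent.* Suppose that each of $m$ block gradients is $L$-Lipschitz in its own block. Take $g=m\nabla_if$, padded with zeros, with $i$ uniform. The full gradient is $mL$-Lipschitz [12], and (4)–(5) hold with $\nu=m$ and $\ell=mL$.
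2. *Stochastic gradient descent.* If $\nabla f$ is $L$-Lipschitz and the strong growth condition (4) holds, one may take $\ell=\nu L$.
3. *Projections.* In (1), put $z=\bar P^{-1/2}e$, $f(z)=\frac12z^T\bar Pz=\frac12\|e\|^2$ and $g(z)=\bar P^{-1/2}W\bar P^{1/2}z$. Then (2) gives (4), and $W^2\preceq W$ gives (5) with $\ell=1$.

## 3 Results

### 3.1 Accelerating Schedules

Set
$$\delta:=\frac1{50\sqrt\nu}.$$

**Theorem 1.** *Let $T=\lceil20\mu^{-1/(1+\delta)}\rceil$. There are parameters $\omega_1,\dots,\omega_T\ge0$, depending only on $\mu$ and $\nu$, such that when they are repeated periodically, every iteration (1) satisfying (2) has*
$$\mathbb E\|e_{jT}\|^2\le2^{-j}\|e_0\|^2\qquad(j\ge0).$$

This follows from a result that needs neither linearity nor a spectral gap.

**Theorem 2.** *For every $T\ge5$ there are parameters $\omega_1,\dots,\omega_T\ge0$, depending only on $T$ and $\nu$, such that every $(\nu,\ell)$-problem satisfies*
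$$\mathbb Ef(x_T)-f_\star\le\frac{\frac\ell2\|x_0-x_\star\|^2+\nu\,(f(x_0)-f_\star)}{\nu+(T/5)^{1+\delta}}.\tag{6}$$

The standard bound for coordinate descent [13] is (6) with $T$ in place of $(T/5)^{1+\delta}$.

### 3.2 Volume Sampling

Larger blocks are known to improve $\mu_n$. With damping, they also improve the exponent.

**Corollary 1.** *Let $1\le n\le N$ and $2n\le M$. Let $\Lambda$ be the sum of all but the $n-1$ largest eigenvalues of $A^TA$, and put $\eta=\Lambda/M$. Draw blocks of $2n$ rows with probability proportional to $\det(A_SA_S^T+\eta I)$, and use*
$$W=A_S^T(A_SA_S^T+\eta I)^{-1}A_S.$$
*Then (2) holds with $\mu=\mu_n/4$ and $\nu=\lceil3M/n\rceil$. A predetermined schedule therefore halves the mean-square error in $O(\mu_n^{-1/(1+\delta)})$ steps, with $\delta\ge\frac1{100}\sqrt{n/M}$.*

### 3.3 Limits of Relaxation

**Theorem 3.** *Consider either of the following cases:*

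*(a) $n=1$, $N\ge3$ and $c=1/\sqrt{N-1}$;*

*(b) $N$ is even, $1\le n\le N/4$ and $c=\sqrt{2n/N}$.*

*Put $\beta=\frac2\pi\arcsin c$, and let $0<\mu\le c^2/2$. For any real $\omega_1,\dots,\omega_T$ there are an $N\times N$ matrix with unit rows and $\mu_n\ge\mu$, and an initial error $e_0\ne0$, such that relaxed projections on volume-sampled blocks of $n$ rows satisfy*
$$\mathbb E\|e_T\|^2\ge\exp\big(-304\,T\mu^{1/(1+\beta)}\big)\,\|e_0\|^2.$$

Case (a) is uniform sampling among $m=N$ rows. Together with Theorem 1, it shows that for $m\ge3$ the best worst-case gain in the exponent lies between
$$\frac1{50\sqrt m}\qquad\text{and}\qquad\frac2\pi\arcsin\frac1{\sqrt{m-1}}\le\frac1{\sqrt{m-1}}.$$
For example, three rows already require on the order of $\mu^{-2/3}$ steps. The same matrices show that, for coordinate descent, the exponent $1+\delta$ in (6) cannot exceed $1+\beta$; see Section 4.5.

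### 3.4 A Deterministic Ordering

**Theorem 4.** *Let $m\ge2$, $0<\mu\le1$ and $p=1+\frac{\log_3(4/3)}{m-1}$. There is a sequence of $T\le40m\,\mu^{-1/p}$ indices $i_k$ and parameters $\omega_k>0$, depending only on $m$ and $\mu$, such that*
$$\big\|(I-\omega_TP_{i_T})\cdots(I-\omega_1P_{i_1})\big\|\le\tfrac12$$
*for all orthogonal projectors $P_1,\dots,P_m$, in any dimension, with $\frac1m\sum_iP_i\succeq\mu I$.*

This applies to multicolor Gauss–Seidel on any positive definite matrix whose graph is colored with $m$ colors. Consistent ordering is not required. The colors are visited in a recursive order, which is not cyclic.

## 4 Proofs of the Main Results

In Sections 4.1–4.3 we divide $f$ and $g$ by $\ell$, so that $\ell=1$. We first isolate an inequality that short steps satisfy and that concatenation preserves. We then show that a concatenation of shrinking pieces ends at a point with a small gradient. At such a point, a long step preserves the inequality, and the construction can be repeated.

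### 4.1 Admissible Schedules

A *schedule* is a finite list of nonnegative parameters. Its *duration* is their sum. A schedule of duration $\tau$ is *$a$-admissible* if, for every $(\nu,1)$-problem and all points $x,u$, its output $y$ from the starting point $x$ satisfies $\mathbb Ef(y)\le f(x)$ and
$$\tfrac12\mathbb E\|y-u\|^2+\tau\big(\mathbb Ef(y)-f(u)\big)\le\tfrac12\|x-u\|^2+a\big(f(x)-\mathbb Ef(y)\big).\tag{7}$$
Admissibility is preserved when $a$ increases. By conditioning, it also applies to random $x,u$ that are determined before the schedule starts.

Consider one step $y=x-\omega g(x)$ with $\omega\ge0$. Convexity and (4) give
$$\tfrac12\mathbb E\|y-u\|^2+\omega\big(f(x)-f(u)\big)\le\tfrac12\|x-u\|^2+\tfrac12\nu\omega^2\|\nabla f(x)\|^2.\tag{8}$$
If $\omega\le1$, then (5) gives $f(x)-\mathbb Ef(y)\ge\frac\omega2\|\nabla f(x)\|^2$. Such a step is therefore $\nu\omega$-admissible.

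**Lemma 1.** *Run $a$-admissible schedules of durations $t_1,\dots,t_r$ in succession, and put $\tau=\sum_it_i$. Let $f_i$ be the expected value of $f$ after the $i$th schedule, and let $f_0$ be its initial expected value. The concatenation is $a$-admissible, and*
$$\sum_{i=1}^rt_i(f_i-f_r)\le\tfrac12(\tau+2a)(f_0-f_r).\tag{9}$$

*Proof.* By conditioning, assume that the starting point $x$ is deterministic. Let $y$ be the final point. Summing (7) gives
$$\tfrac12\mathbb E\|y-u\|^2+\sum_it_i\big(f_i-f(u)\big)\le\tfrac12\|x-u\|^2+a(f_0-f_r).$$
Since $f_0\ge\dots\ge f_r$, the concatenation is admissible.

Now take $u=\frac12(x+\mathbb Ey)$. Jensen's inequality gives $\mathbb E\|y-u\|^2\ge\|\mathbb Ey-u\|^2=\|x-u\|^2$ and $f(u)\le\frac12(f_0+f_r)$. Substituting these two bounds proves (9). ∎

Inequality (9) is a discrete Hermite–Hadamard inequality. It expresses an approximate convexity of the expected objective as a function of elapsed duration.

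### 4.2 Cooling

For $t\ge(200\nu)^2$, put
$$q=\lfloor\sqrt t\rfloor,\qquad J=\lceil10^4\nu t/q\rceil,\qquad\gamma=\frac t{qJ}\le\frac{10^{-4}}\nu.$$
A *cooling schedule* of duration $t$ first runs $\nu$-admissible schedules of durations
$$\frac t{1\cdot2},\ \frac t{2\cdot3},\ \dots,\ \frac t{(q-1)q},\tag{10}$$
and then takes $J$ steps with parameter $\gamma$. These durations sum to $t$. By Lemma 1, a cooling schedule is $\nu$-admissible.

**Lemma 2.** *The output $y$ of a cooling schedule started at $x$ satisfies*
$$\mathbb E\|\nabla f(y)\|^2\le\frac5{2t}\big(f(x)-\mathbb Ef(y)\big).$$

*Proof.* Number the pieces backward from the end. Pieces $1,\dots,J$ are the individual short steps, and pieces $J+1,\dots,r$ are the schedules in (10). Let $t_j$ be the duration of piece $j$. Let $\Delta_j$ be the expected decrease of $f$ from the start of piece $j$ to the end of the whole schedule. Thus $0=:\Delta_0\le\Delta_1\le\dots\le\Delta_r$. Define
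$$d_j=\sum_{i=1}^jt_i,\qquad I_j=\sum_{i=1}^jt_i\Delta_{i-1},\qquad R=\frac{\Delta_r}t,\qquad a_0=\nu\gamma.$$

Applying (9) to the last $j$ pieces gives
$$I_j\le\tfrac12(d_j+2a)\Delta_j.\tag{11}$$
Here $a=\nu$ is always allowed, and $a=a_0$ is allowed when $j\le J$. Put $\rho=t_{j+1}/(d_j+2a)$. By (11), $I_{j+1}=I_j+t_{j+1}\Delta_j\ge(1+2\rho)I_j$. Hence
$$\frac{I_j}{(d_j+2a)^2}\le\frac{(1+\rho)^2}{1+2\rho}\cdot\frac{I_{j+1}}{(d_{j+1}+2a)^2}.\tag{12}$$

The factor in (12) increases with $\rho$. At $\rho=1/i$ it equals $(i+1)^2/(i(i+2))$, and the product of these values over $i\ge i_0$ is $1+1/i_0$. Among the short steps, $\rho\le1/j$. If piece $j+1$ is the schedule of duration $t/(i(i+1))$ in (10), then $d_j=t/(i+1)$, so $\rho\le1/i$.

Let $s=100\nu$, and note that $2s\le J$. For $s\le j\le J$, apply (12) up to index $J$ with $a=a_0$, and then up to index $r$ with $a=\nu$. Since $d_J\ge\sqrt t\ge200\nu$, we obtain
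$$\frac{I_j}{(d_j+2a_0)^2}\le\frac{1.01\,I_J}{(d_J+2a_0)^2}\le\frac{1.01^3\,I_J}{(d_J+2\nu)^2}\le\frac{2\cdot1.01^3\,I_r}{(t+2\nu)^2}\le1.01^3R.$$
The last inequality is (11). Also $d_j\ge100a_0$, so
$$I_j\le1.1\,d_j^2R\qquad(s\le j\le J).\tag{13}$$

Put $d=d_s=100a_0\le0.01$. Among the starting points of the last $s$ steps, let $x'$ be one that minimizes $G^2:=\mathbb E\|\nabla f(x')\|^2$. By (5), $\Delta_i\ge i\gamma(1-\gamma/2)G^2$ for $i\le s$. Therefore
$$I_s\ge\tfrac12d^2(1-1/s)(1-\gamma/2)G^2\ge0.49\,d^2G^2,$$
and (13) gives $G\le1.5\sqrt R$.

It remains to pass from $x'$ to $y$. By (13), $d\Delta_s\le I_{2s}\le4.4\,d^2R$. Inequality (7), applied from $x'$ with $u=x'$, yields
$$\mathbb E\|y-x'\|^2\le2(d+a_0)\Delta_s\le9d^2R.$$
The gradient is 1-Lipschitz, so $(\mathbb E\|\nabla f(y)\|^2)^{1/2}\le1.53\sqrt R$. Finally, $1.53^2<5/2$. ∎

### 4.3 Long Steps and the Recursion

**Lemma 3.** *Run, in this order, a $\nu$-admissible schedule of duration $t$, a cooling schedule of duration $t$, one step with parameter $\omega=15\delta t$, and a $\nu$-admissible schedule of duration $t$. The resulting schedule, of duration $\tau=(3+15\delta)t$, is $\nu$-admissible.*

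*Proof.* Denote the successive points by $x,x',y,z,w$. Write $f_y=\mathbb Ef(y)$, and similarly for the other points. Define
$$V_u(v)=\tfrac12\|v-u\|^2+\nu\big(f(v)-f(u)\big).$$
For $a=\nu$, inequality (7) says that the expected decrease of $V_u$ is at least the duration times the expected final value of $f-f(u)$.

Let $\Delta=f_{x'}-f_y\ge0$. Since $\nu\omega^2=0.09t^2$, Lemma 2 gives $\nu\omega^2\mathbb E\|\nabla f(y)\|^2\le t\Delta/4$. For the long step, add $\nu$ times (5) to (8). For any $u$ determined before that step, this gives
$$\mathbb EV_u(z)+\omega\big(f_y-\mathbb Ef(u)\big)\le\mathbb EV_u(y)+t\Delta/4.\tag{14}$$

First take $u=y$, so that $\mathbb EV_y(z)\le t\Delta/4$. Applying (7) to the last piece gives $(t+\nu)(f_w-f_y)\le\mathbb EV_y(z)$. It follows that
$$f_y\ge f_w-\Delta/4,\qquad f_{x'}\ge f_w+3\Delta/4.\tag{15}$$
In particular, $f_w\le f_{x'}\le f(x)$.

Next fix a deterministic $u$. Adding (14) to the inequalities (7) for the other three pieces gives
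$$\mathbb EV_u(w)+tf_{x'}+(t+\omega)f_y+tf_w-\tau f(u)\le V_u(x)+t\Delta/4.$$
By (15) and $\omega\le t$,
$$tf_{x'}+(t+\omega)f_y+tf_w\ge\tau f_w+\tfrac14(2t-\omega)\Delta\ge\tau f_w+t\Delta/4.$$
Thus $\mathbb EV_u(w)+\tau(f_w-f(u))\le V_u(x)$, which is (7). ∎

We now define a schedule $\mathsf S(\tau)$ of each duration $\tau\ge1$. Let
$$\tau_0=4(10^4\nu/\delta)^3=256\,\delta^{-9}.$$

- If $\tau\le\tau_0$, take $\lceil\tau\rceil$ equal steps.
- If $\tau>\tau_0$, put $t=\tau/(3+15\delta)$ and use the schedule of Lemma 3. Every admissible piece in it, including those in (10), is the schedule $\mathsf S$ of the corresponding duration.

In the second case $t\ge(10^4\nu/\delta)^3\ge(200\nu)^2$, and all recursive durations lie in $[1,\tau/3]$. The recursion therefore terminates. By Lemmas 1 and 3, $\mathsf S(\tau)$ is $\nu$-admissible.

**Lemma 4.** *The schedule $\mathsf S(\tau)$ has at most $5\tau^{1-\delta}$ steps.*

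*Proof.* Since $\delta\le1/50$, we have $\tau_0^\delta=(256\,\delta^{-9})^\delta<2.5$. For $\tau\le\tau_0$, this gives $\lceil\tau\rceil\le2\tau\le5\tau^{1-\delta}$.

For larger $\tau$ we use induction. The function $Z(\theta)=\sum_{i\ge1}(i(i+1))^{\theta-1}$ is convex on $[0,1/4]$, with $Z(0)=1$ and $Z(1/4)\le\sum_ii^{-3/2}<3$. Hence $Z(\delta)\le1+8\delta$. The lower bound on $t$ also gives
$$J+1\le3\cdot10^4\nu\sqrt t\le3\delta t^{5/6}\le3\delta t^{1-\delta}.$$
The number of steps is therefore at most
$$5t^{1-\delta}\big(2+Z(\delta)\big)+J+1\le5t^{1-\delta}(3+9\delta).$$
This is at most $5\tau^{1-\delta}$, because
$$(3+15\delta)^{1-\delta}\ge(3+15\delta)(1-\delta\log4)\ge3+9\delta.\qquad∎$$

*Proof of Theorem 2.* Take $\tau=(T/5)^{1+\delta}$. By Lemma 4, $\mathsf S(\tau)$ has at most $T$ steps, and we pad it with zeros. Inequality (7) with $a=\nu$ and $u=x_\star$ gives (6). ∎

*Proof of Theorem 1.* We always have $\mathbb E[W\bar P^{-1}W]\preceq\bar P/\mu$. We may therefore build the schedule with $\nu'=\min(\nu,\lceil1/\mu\rceil)\le2/\mu$, whose exponent is at least $\delta$. Apply Theorem 2 to the third example of Section 2. Since $\|z_0\|^2\le\|e_0\|^2/\mu$ and $(T/5)^{1+\delta}\ge4/\mu$,
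$$\mathbb E\|e_T\|^2\le\frac{1/\mu+\nu'}{4/\mu+\nu'}\,\|e_0\|^2\le\tfrac12\|e_0\|^2.$$
Conditioning at the end of each period completes the proof. ∎

### 4.4 Damped Volume Sampling

*Proof of Corollary 1.* Put $\Sigma=A^TA$ and $\theta=3\Lambda/n$. Let $\tilde\lambda$ be the list of eigenvalues of $AA^T+\eta I$. Its entries outside the $n-1$ largest sum to at most $2\Lambda$, and every set of $2n$ entries contains at least $n+1$ of them. Hence
$$(n+1)\,\sigma_{2n}(\tilde\lambda_{-i})\le2\Lambda\,\sigma_{2n-1}(\tilde\lambda_{-i}).$$
It follows that
$$\frac{\sigma_{2n}(\tilde\lambda)}{\sigma_{2n-1}(\tilde\lambda_{-i})}=\tilde\lambda_i+\frac{\sigma_{2n}(\tilde\lambda_{-i})}{\sigma_{2n-1}(\tilde\lambda_{-i})}\le(\tilde\lambda_i-\eta)+\theta.$$
The first volume-sampling identity now gives
$$\bar P\succeq A^T(AA^T+\theta I)^{-1}A=\Sigma(\Sigma+\theta I)^{-1}.$$
Since $A_S\Sigma^{-1}A_S^T\preceq I$, we obtain
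$$A_S\bar P^{-1}A_S^T\preceq A_SA_S^T+\theta I\preceq\frac\theta\eta\,(A_SA_S^T+\eta I).$$
Thus $W\bar P^{-1}W\preceq(3M/n)W$, which gives the value of $\nu$.

The eigenvalues $\lambda$ of $\Sigma$ satisfy $n\sigma_n(\lambda)\ge\Lambda\sigma_{n-1}(\lambda)$, because the entries outside any set of size $n-1$ sum to at least $\Lambda$. By (3), $\mu_n\le n\lambda_{\min}(\Sigma)/\Lambda$. Therefore
$$\|\bar P^{-1}\|\le1+\theta/\lambda_{\min}(\Sigma)\le1+3/\mu_n\le4/\mu_n.$$
The last claim follows from Theorem 1 and $\nu\le4M/n$. ∎

### 4.5 The Lower Bound

On symmetric examples, the mean-square error dominates the squared modulus of a real-rooted polynomial along a complex ray. We first bound such products from below.

**Lemma 5.** *Let $0<c\le1/\sqrt2$, $\alpha=(1+\frac2\pi\arcsin c)^{-1}$ and $0<\mu\le c^2/2$. For any real $\omega_1,\dots,\omega_T$ there is $h\in[\mu,c^2/2]$ such that*
$$\prod_{k=1}^T\Big(1-2\omega_kh+\frac{\omega_k^2h^2}{c^2}\Big)\ge\exp(-304\,T\mu^\alpha).$$

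*Proof.* Note that $2/3\le\alpha<1$ and $1-\alpha\le c$. Put $\varphi(t)=\log(1-2ct+t^2)$. We use the classical formula
$$\int_0^\infty\log(1+zt)\,t^{-1-\alpha}\,dt=\frac{\pi z^\alpha}{\alpha\sin\pi\alpha}\qquad(|\arg z|<\pi).\tag{16}$$
For $z=e^{i\pi/(2\alpha)}$ we have $\operatorname{Re}z=-c$ and $z^\alpha=i$. Taking real parts gives
$$\int_0^\infty\varphi(t)\,t^{-1-\alpha}\,dt=0.\tag{17}$$

Let $\varepsilon=2\mu/c^2$. Let $\varrho$ be the measure on $[\varepsilon,1]$ with density $x^{-1-\alpha}$, an atom of mass $\varepsilon^{-\alpha}/(1-\alpha)$ at $\varepsilon$, and an atom of mass $48/c$ at 1. We claim that
$$\int\varphi(bx)\,d\varrho(x)\ge-152c\qquad\text{for every }b\in\mathbb R.\tag{18}$$

If $b\le0$ or $b\varepsilon\ge2c$, the integrand is nonnegative. Suppose that $0<b\varepsilon<2c$. The sign of $\varphi''(t)$ is that of $1-c^2-(t-c)^2$, so $\varphi$ is convex on $[0,2c]$. Since $\varphi(0)=0$,
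$$\int_0^\varepsilon\varphi(bx)\,x^{-1-\alpha}dx\le\frac{\varepsilon^{-\alpha}}{1-\alpha}\,\varphi(b\varepsilon).$$
Together with (17), this gives
$$\int\varphi(bx)\,d\varrho(x)\ge\frac{48}c\varphi(b)-U,\qquad U:=\int_1^\infty\log(1+b^2x^2)\,x^{-1-\alpha}dx.$$

For $b\le1$, use (16) with $z=i$, together with $(b/c)^\alpha\le1+b^2/c^2$ and $c^\alpha\le c^{1-c}\le1.45c$. This gives
$$U\le\frac{\pi b^\alpha}{\alpha\sin(\pi\alpha/2)}\le5.5\,b^\alpha\le8c+\frac{8b^2}c.$$
For $b\ge1$, the bound $1+b^2x^2\le(1+b^2)x^2$ gives $U\le\frac32\log(1+b^2)+\frac92$. In both cases,
$$U\le8c+\frac{16}c\log(1+b^2).$$
On the other hand, $1-2cb+b^2\ge(1-\frac32c^2)(1+b^2/3)$, so
$$\varphi(b)\ge\tfrac13\log(1+b^2)-3c^2.$$
These two estimates prove (18).

Sum (18) over $b=b_k:=c\omega_k/2$. The total mass of $\varrho$ is at least $\varepsilon^{-\alpha}/c$. Hence some $x\in[\varepsilon,1]$ satisfies
$$\sum_k\varphi(b_kx)\ge-152\,c^2\varepsilon^\alpha T\ge-304\,\mu^\alpha T.$$
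Take $h=c^2x/2$. ∎

*Proof of Theorem 3.* For $0<\lambda\le1$, let $A=K^{1/2}$, where
$$\text{(a)}\quad K=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T,\qquad\qquad\text{(b)}\quad K=I_{N/2}\otimes\begin{pmatrix}1&1-\lambda\\1-\lambda&1\end{pmatrix}.$$
The rows of $A$ have unit length. In case (a), let $\Gamma$ be the group of all coordinate permutations. In case (b), let it be the group of those that preserve the partition into pairs. The group commutes with $A$, so the law of $W$ is invariant under conjugation by $\Gamma$.

Each transposition in $\Gamma$ is the reflection along a difference of two coordinate vectors. Let $\mathcal V$ be the span of these differences, let $\Pi$ be its orthogonal projector, and let $d=\dim\mathcal V$. In both cases $c^2=n/d$, and $K$ acts on $\mathcal V$ by its smallest eigenvalue $\lambda$.

By (3), $\bar P$ acts on $\mathcal V$ by the scalar $h=\mu_n$. This scalar is continuous in $\lambda$, tends to zero as $\lambda\to0$, and equals $n/N\ge c^2/2$ at $\lambda=1$. We may therefore choose $\lambda$ so that $h$ is the value supplied by Lemma 5.

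A symmetric matrix that commutes with $\Gamma$ has each of the above differences as an eigenvector. The group permutes them transitively up to sign, so the matrix acts on $\mathcal V$ by a scalar. Draw $e_0$ uniformly from the unit sphere of $\mathcal V$. Then $X_k=\mathbb E[e_ke_k^T]$ commutes with $\Gamma$. Call its scalar $\xi_k$, so that $X_k\succeq\xi_k\Pi$ and $d\xi_0=1$.

The matrix $\Pi W\Pi$ has rank at most $n$ and expected trace $dh$. By Cauchy–Schwarz, $\mathbb E\|\Pi W\Pi\|_F^2\ge(dh)^2/n$. Consequently,
$$d\xi_k=\operatorname{tr}(\Pi X_k)\ge\xi_{k-1}\,\mathbb E\|\Pi-\omega_k\Pi W\Pi\|_F^2\ge d\xi_{k-1}\Big(1-2\omega_kh+\frac{\omega_k^2h^2}{c^2}\Big).$$
All these factors are positive, and $\mathbb E\|e_T\|^2\ge d\xi_T$. Lemma 5 gives the bound on average over $e_0$, and hence for some fixed $e_0$. ∎

In case (a), the substitution $e=Az$ turns the iteration into coordinate descent on $f(z)=\frac12z^TKz$, with $\nu=\ell=m=N$. The numerator of (6) is then at most $2f(z_0)/\mu$. For $T\ge2m$, take $\mu=T^{-1-\beta}$. Theorem 3 shows that $\mathbb Ef(z_T)$ is at least an absolute constant times $T^{-1-\beta}$ times that numerator. This proves the last assertion of Section 3.3.

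### 4.6 The Deterministic Recursion

**Lemma 6.** *If $0\preceq E\preceq(I+Y)^{-1}$ and $0\preceq B\preceq Y/2$, then*
$$0\preceq E(I-B)E(I-B)E\preceq(I+3Y+2B)^{-1}.$$

*Proof.* The product has the form $C^TEC$, so it is positive semidefinite. For the upper bound we may assume that $E$ is invertible, by replacing it with $(1-\epsilon)E+\epsilon(I+Y)^{-1}$ and letting $\epsilon\to0$. Write $E=(I+X)^{-1}$ with $X\succeq Y$, and put $G=I+3X+2B$.

Given $x$, set $y=Ex$, $z=E(I-B)y$, $v=(y+z)/2$ and $r=y-z$. Then $r=Xz+By$, and the quadratic form of the product at $x$ is $z^T(I+X)z$. Expanding with $x=(I+X)y$ gives
$$2x^Tv-v^TGv-z^T(I+X)z=\tfrac34\|r\|^2+\tfrac14r^T(X-2B)r+2z^T(r-Xz-By).$$
The last term vanishes, and the other two are nonnegative. Therefore
$$z^T(I+X)z\le2x^Tv-v^TGv\le x^TG^{-1}x\le x^T(I+3Y+2B)^{-1}x.\qquad∎$$

*Proof of Theorem 4.* Let $F=(I-P_{m-1}/m)\cdots(I-P_1/m)$. Apply this sweep to a vector $v$, and let $r_i$ be the norm of $P_i$ times the iterate just before step $i$. Then
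$$\|v\|^2-\|Fv\|^2\ge\frac1m\sum_{i<m}r_i^2,\qquad\|P_iv\|\le r_i+\frac1m\sum_{l<m}r_l.$$
The second inequality gives $\sum_{i<m}\|P_iv\|^2\le4\sum_{i<m}r_i^2$. Hence
$$\|Fv\|^2\le\|v\|^2-\frac1{4m}\sum_{i<m}\|P_iv\|^2.$$

Put $E_0=(I-P_m)F^TF(I-P_m)$, which is a product of $2m$ relaxed steps. Let $Y=\sum_iw_iP_i$, where $w_i=1/(4m)$ for $i<m$ and $w_m\ge0$ is arbitrary. With $v=(I-P_m)x$,
$$x^T(I+Y)^{-1}x\ge2x^Tv-v^T(I+Y)v\ge\|Fv\|^2=x^TE_0x.$$
Thus $0\preceq E_0\preceq(I+Y)^{-1}$.

At successive levels, let $i$ cycle through $1,\dots,m-1$, and define
$$E_{j+1}=E_j\big(I-\tfrac12w_iP_i\big)E_j\big(I-\tfrac12w_iP_i\big)E_j,$$
where $w_i$ is the current weight. By Lemma 6, the bound $0\preceq E_j\preceq(I+Y)^{-1}$ persists when $w_i$ is multiplied by 4 and every other weight by 3. After $j$ levels, each $i<m$ satisfies
$$w_i\ge\frac{3^j}{4m}\Big(\frac43\Big)^{\lfloor j/(m-1)\rfloor}\ge\frac3{16m}\,3^{jp}.$$
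The schedule does not depend on $w_m$, so we may assume the same bound for it.

Take the smallest $j$ with $3^{jp}\ge16/(3\mu)$. Then $Y\succeq I$, so $\|E_j\|\le1/2$. Minimality gives $3^j\le16\mu^{-1/p}$, and the number of steps is $(2m+1)3^j-1\le40m\,\mu^{-1/p}$. ∎

## 5 Related Work and Discussion

The closest positive results concern exact gradients. Young used Chebyshev step sizes for quadratics [8]. Altschuler and Parrilo [9] obtained the rate $O(T^{-\log_2(1+\sqrt2)})$ for smooth convex functions, and Grimmer, Shu and Wang [10] and Zhang and Jiang [11] developed rules for joining schedules. The idea of placing a long step between recursively built schedules, which we use in Lemmas 3 and 6, comes from these works. Their proofs pair later gradients with earlier steps, and under sampling these quantities are correlated. Lemma 1 avoids this difficulty by using a comparison point that is determined before the samples are drawn.

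Bai, Zeng and Zhou [14] and Bai and Zhou [15] study long steps with stochastic gradients, and Agarwal, Goel and Zhang [16] study perturbed Chebyshev schedules. Their bounds contain additive noise terms. We know of no earlier polynomial acceleration, by predetermined step sizes alone, for single-row randomized Kaczmarz or for randomized coordinate descent. Our cooling schedule is related to work on the last iterate of stochastic gradient descent. Comparison with earlier iterates is due to Shamir and Zhang [17], and step sizes tapered toward a known horizon were used by Jain, Nagaraj and Netrapalli [18].

The parameter $\nu$ is familiar from methods with momentum [19, 20]. Dereziński, Needell, Rebrova and Yang [21] controlled it by regularizing block projections. Corollary 1 follows that idea and uses the symmetric-polynomial estimate of Guruswami and Sinop [22]. The matrices in Theorem 3(a), and the reduction of their second moments by symmetry, are standard in coordinate descent [23]. Lemma 5 is an instance of the potential-theoretic approach to matrix iterations surveyed in [24].

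Our results concern exponents, and we do not propose these schedules as practical solvers. The gain is small, the long steps begin only at very large horizons, and the guarantees hold only at the end of a schedule. Momentum achieves about $\sqrt{\nu/\mu}$ iterations [19]. Theorem 3 shows that predetermined relaxation cannot match this in mean square under uniform sampling, even with three rows. It does not cover parameters that depend on the sampled block or on the residual.

Three questions remain open. We have determined the optimal randomized gain only up to a constant factor, and we do not know whether the value $\frac2\pi\arcsin(1/\sqrt{m-1})$ is attained for linear systems. For blocks, the upper bound in Corollary 1 uses damping, whereas Theorem 3(b) concerns exact projections. Finally, Theorem 4 has no matching lower bound, so a better deterministic ordering may exist.
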